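# Multi-Sweep Asynchronous Parallel Successive Overrelaxation for Random Sparse Linear Complementarity Problems with Mean-Square Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M=I-B$, where the rows of $B$ are independent and each has a fixed number of randomly placed entries with random signs. Let $\beta$ bound the moduli of these entries, and let $\sigma$ be the root mean square of the Euclidean norm of a row. Suppose that $\max\{\sigma,\beta\}<1$ and $0<\omega<2/(1+\max\{\sigma,\beta\})$. We take a random right-hand side, either independent of $M$ or built from a planted solution, and a starting point with bounded i.i.d. entries independent of $M$. With probability tending to one as the order $n$ grows, the linear complementarity problem then has a solution to which the $k$-sweep asynchronous successive overrelaxation (SOR) algorithm converges linearly under **every** schedule on at most $n^{1-\delta}$ processors, for fixed $k$ and $\delta>0$. The spectral radius of $|B|$ may be arbitrarily large. The theorem covers a slightly modified form of the non-dominant test family of De Leone, Mangasarian and Shiau.

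**Key Words:** Linear complementarity, asynchronous algorithm, SOR, sparse random matrix

**Abbreviated Title:** Asynchronous SOR for Random Sparse LCP

## 1. Introduction

This paper deals with the linear complementarity problem

$$Mx+q\ge0,\quad x\ge0,\quad x^T(Mx+q)=0 \tag{1.1}$$

for a large sparse nonsymmetric matrix $M$ with positive diagonal. We scale the rows so that $M=I-B$, where $B$ has zero diagonal. De Leone, Mangasarian and Shiau [14] showed that their $k$-sweep dynamic asynchronous SOR algorithm (DASORk) converges if

$$\rho(|B|)<1,\qquad 0<\omega<\frac{2}{1+\rho(|B|)}. \tag{1.2}$$

They also ran it on random sparse matrices with $\rho(|B|)=2.5$. It converged in every reported run, and ten processors needed about as many sweeps as one. We ask whether convergence on such problems depends on favorable timing of the processors. For large problems, we shall see that it does not.

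The existing theory does not decide this question. For linear equations with unrestricted delays, the condition $\rho(|B|)<1$ is necessary [11], and later asynchronous results for nonsymmetric problems largely retain it [3, 15]. Results that avoid it use other structure: symmetry [13], symmetric positive definiteness together with a random update order [2, 10], or random delays [18]. For random complementarity problems, solvability is obtained in [12, 16] from positive definiteness, with a growing number of entries per row. The root mean square row norm is known to control the spectral radius of centered sparse matrices of growing degree [5]. Here the degree is fixed, the active set depends on the matrix, and the timing may be chosen with full knowledge of the data.

The results are as follows. In Section 2 we state the algorithm and the random model. Our principal result (Theorem 2.11) says that, with high probability in this model, $\rho(|B|)$ can be replaced in both parts of (1.2) by $\max\{\sigma,\beta\}$. Here $\sigma$ is the root mean square row norm of $B$ and $\beta$ bounds its entries. The conclusion holds for all schedules on at most $n^{1-\delta}$ processors at once, from a starting point drawn independently of $M$, at a rate independent of $n$. Solvability of (1.1) is part of the conclusion.

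In Section 3 we show that when $\beta\le\sigma$ the parameter range of our estimate is best possible, apart from its boundary. We also show that $4n$ processors can destroy stability, and we verify the hypotheses for the test family of [14] after two small modifications.

We use the following notation. The vector $x_+$ has components $\max\{x_j,0\}$, and absolute values and inequalities are componentwise. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the spectral radius by $\rho$. Row $j$ of a matrix $X$ is $X_j$ and column $j$ is $X_{\cdot j}$. The matrix $I_S$ is the coordinate projection onto an index set $S$. The letters $C,c$ denote positive constants that do not depend on $n$ or on the schedule. All estimates are for large $n$, and "with high probability" means with probability tending to one.

## 2. The Multi-Sweep Asynchronous Algorithm for Random Sparse Problems

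In DASORk a free processor takes the next row in cyclic order, and the processors are synchronized every $k$ sweeps. We state the algorithm so that the number $p$ of processors is visible.

**2.1 $k$-Sweep Dynamic Asynchronous SOR on $p$ Processors** A shared memory initially holds $x^0\ge0$. The tasks $(t,j)$, for sweeps $t=1,2,\ldots$ and rows $j=1,\ldots,n$, start in lexicographic order. At most $p$ tasks are in progress at any time, and each one finishes. For every $m\ge1$, sweep $mk+1$ starts only after all earlier tasks have finished. While in progress, task $(t,j)$ reads from memory each component $y_l$ that it needs, each at an arbitrary instant. On finishing it writes to position $j$ the value

$$x^t_j:=\big(y_j-\omega(M_jy+q_j)\big)_+ . \tag{2.1}$$

A *schedule* is any such ordering of the starts, reads and writes. Formula (2.1) agrees with the update of [14] unless two processors hold the same row at once. In that case we follow the model of Baudet [4], on which the proof in [14] rests.

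**2.2 The Random Problem** Fix $d$. For each row $j$ draw the following four objects, all independently. The laws in (ii) and (iv) depend on neither $j$ nor $n$.

(i) Distinct columns $c_{j1},\ldots,c_{jd}\ne j$, uniformly at random.

(ii) Magnitudes $(a_{j1},\ldots,a_{jd})\in[0,\beta]^d$. Put $\sigma^2:=\mathbb E\sum_i a_{ji}^2$.

(iii) Independent uniform signs $\epsilon_{j1},\ldots,\epsilon_{jd}$.

(iv) A bounded triple $(b_j,g_j,x^0_j)$, where $x_j^0\ge0$ and $b_j$ has a bounded density.

Set $B_{j,c_{ji}}:=\epsilon_{ji}a_{ji}$, with all other entries zero, and set $M:=I-B$ and $q:=Bg-b$.

The choice $g=0$ makes $q$ independent of $M$. The choice $g=b_+$ *plants* the solution $b_+$. In all cases the solutions of (1.1) are the fixed points of

$$\Phi(x):=\big(B(x-g)+b\big)_+ .$$

Throughout this section $k$ and $\delta\in(0,1)$ are fixed, and

$$\max\{\sigma,\beta\}<1,\qquad 0<\omega<\frac2{1+\max\{\sigma,\beta\}},\qquad p\le n^{1-\delta}. \tag{2.2}$$

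We can therefore fix $\theta>\max\{\sigma,\beta\}$ and $\lambda\in(0,1)$ with $|1-\omega|+\omega\theta<\lambda^{2k}$. Then

$$\kappa:=\frac{\omega}{\lambda^{2k}-|1-\omega|}\ge1,\qquad \kappa\theta<1 .$$

The proof has two parts. On most rows the algorithm behaves like sequential SOR, and the random signs produce cancellation. The schedule can prevent cancellation only on a small set of rows, and such a set is too sparsely connected to sustain an error.

Let $L:=\log\log n$, and let $R$ be the least integer of the form $2^m-1$ with $R\ge L^2$. Put

$$T:=k\lceil L^4\rceil,\qquad r:=\lceil L^5\rceil,\qquad h:=\lceil L^6\rceil,\qquad \gamma:=\exp(-L^{7/2}).$$

The symbol $\Lambda$ stands for any deterministic factor $\exp(O(L^3))$, so that $\Lambda\gamma\to0$. A set of rows is *small* if it has at most $n\exp(-2L^3)$ elements.

In probability estimates we draw the $c_{ji}$ independently and uniformly from $\{1,\ldots,n\}$, adding entries that coincide. Model 2.2 is this model conditioned on an event whose probability tends to $e^{-d(d+1)/2}>0$. Statements that hold with high probability therefore transfer.

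Regard $(j,c_{ji})$ as an arc with tail $j$, head $c_{ji}$ and weight $a_{ji}$. Let $A\ge|B|$ be the weighted adjacency matrix. Walks follow the direction of the arcs, and $a(\pi)$ is the product of the weights along a walk $\pi$. Let $S^{(m)}$ be the set of vertices from which $S$ can be reached in at most $m$ steps.

We quote one result. It is Theorem 4.1.1 of [19] combined with the usual symmetrization.

**2.3 Theorem** (Matrix Khintchine inequality [19]) For independent integrable random complex $n\times n$ matrices $Z_\alpha$,

$$\mathbb E\Big\|\sum_\alpha (Z_\alpha-\mathbb EZ_\alpha)\Big\|\le 2\sqrt{2\log 2n}\;\,\mathbb E\max\Big\{\Big\|\sum_\alpha Z_\alpha Z_\alpha^*\Big\|,\Big\|\sum_\alpha Z_\alpha^*Z_\alpha\Big\|\Big\}^{1/2}.$$

Our first two lemmas do not involve the signs.

**2.4 Lemma** With probability at least $1-n^{-1/3}$ the following hold.

(i) The largest in-degree $\Delta$ is at most $\log n$.

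(ii) Every set $U$ of at most $n\exp(-L^3)$ vertices spans at most $(1+\eta)|U|$ arcs, where $\eta:=1/(10R)$.

(iii) For each $m\le R$, at most two walks of length $m$ lead from one given vertex to another.

(iv) For each $m\le R$ and each $j$, the sum of $a(\pi)^2$ over the walks of length $m$ starting at $j$ is at most $\theta^{2m}\log^2n$. The same bound holds for walks ending at $j$.

(v) The set $S_c$ of vertices from which some walk of length at most $R$ repeats a vertex is small.

**Proof** (i) follows from $\mathbb P(\Delta\ge s)\le n(ed/s)^s$. This bound also gives $\mathbb E(d\Delta)^{2R}=n^{o(1)}$, which we use later.

(ii) Let $m=\lfloor(1+\eta)u\rfloor+1$, so that $m-u\ge(1+\eta u)/2$. The probability that some $u$ vertices span $m$ arcs is at most

$$\binom nu2^{du}(u/n)^m\le\big(e2^d(u/n)^{\eta/2}\big)^u\sqrt{u/n}\le 2^{-u}\sqrt{u/n}.$$

The sum over $u$ is $O(n^{-1/2})$.

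(iii) Three such walks would form a connected graph with fewer than $10R$ vertices. By (ii) it has at most one undirected cycle. In such a graph, a nonbacktracking walk is determined by its ends, its length and its direction around the cycle.

(iv) Let $\tilde a(\pi)$ be the product of $(a/\theta)^2$ along $\pi$. Each factor is at most one. Let $Y_j$ be the sum of $\tilde a$ over the paths of length at most $R$ starting at $j$, where a path is a walk without repeated vertices. By (iii) and loop erasure, the sum in (iv) is at most $2\theta^{2m}Y_j$.

For $U\ni j$, let $Y(U)$ be the corresponding sum over paths that start in $U$ and have no other vertex in $U$. Cutting a path at its last vertex in $U$ and using (iii) gives $Y_j\le(2R+2)Y(U)$. Applying this $s$ times gives

$$Y_j^s\le(2R+2)^s\sum\tilde a(\pi_1)\cdots\tilde a(\pi_s).$$

Here $U_0=\{j\}$, the path $\pi_i$ is one of those counted in $Y(U_{i-1})$, and $U_i$ is $U_{i-1}$ together with the vertices of $\pi_i$.

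The first $i-1$ factors depend only on the rows in $U_{i-1}$. Given the rows in a set $U$, the expectation of $Y(U)$ is at most

$$|U|\Big(1+d\sum_{m\ge0}(\sigma/\theta)^{2m}\Big)\le C|U|.$$

Since $|U_i|\le sR+1$, the expectation of $Y_j^s$ on the event (ii) is at most $(CsR^2)^s$. With $s=\lceil3\log n\rceil$, Markov's inequality gives $2Y_j\le\log^2n$ outside probability $n^{-3}$. For walks ending at $j$, use paths ending in $U$ and cut at the first vertex in $U$. The same bounds apply.

(v) We have $\mathbb E|S_c|=n^{o(1)}$, and Markov's inequality applies. ∎

By (i), $\|A\|\le\sqrt{d\log n}$ and $|S^{(m)}|\le(\log n)^{m+1}|S|$. In particular, $S^{(R)}$ is small whenever $|S|\le C\gamma n$.

The next lemma extends to powers of $A$ the familiar method of bounding a norm by orienting a sparse graph (see, for example, [17]).

**2.5 Lemma** On the event of Lemma 2.4, every small set $S$ and every $m\le R$ satisfy

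$$\|I_SA^m\|\le\theta^m\log^3n .$$

**Proof** Work in the subgraph induced by the vertices within $m$ steps of $S$. It has at most $n\exp(-L^3)$ vertices. By Lemma 2.4(ii) and the max-flow min-cut theorem, each arc $\alpha$ can give a share $\varphi_\alpha\in[0,1]$ to its tail and $1-\varphi_\alpha$ to its head, so that no vertex receives more than $1+\eta$. If $\alpha'$ follows $\alpha$ in a walk, then $\varphi_{\alpha'}\le\varphi_\alpha+\eta$.

Cut each walk of length $m$ after its last arc with $\varphi>2/3$, or at its start if there is no such arc. Every arc of the first part has $\varphi>2/3-R\eta>(1+\eta)/2$. Each vertex is the tail of at most one such arc. Hence the first part is determined by its initial vertex and its length.

Every arc of the second part has head share at least $1/3$. If such an arc has head share $s$, then the head shares of the arcs entering its tail total at most $s+\eta\le(1+3\eta)s$. Consider all possible second parts with a given positive length and a given final vertex. By induction, the head shares of their first arcs total at most $(1+3\eta)^R\le e^{0.3}$. There are therefore fewer than five of them.

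Let $u,v\ge0$. Group the walks by the length $i$ of the first part $\pi'$ and by the cut vertex $l$, and write $\pi''$ for the second part. Lemma 2.4(iv) and the Cauchy–Schwarz inequality give

$$\begin{aligned}u^TI_SA^mv&\le\sum_{i=0}^m\sum_l\Big(\sum_{\pi'\text{ to }l}a(\pi')u_{\text{start}}\Big)\Big(\sum_{\pi''\text{ from }l}a(\pi'')v_{\text{end}}\Big)\\&\le\theta^m\log^2n\sum_{i=0}^m\sum_l\Big(\sum_{\pi'\text{ to }l}u^2_{\text{start}}\Big)^{1/2}\Big(\sum_{\pi''\text{ from }l}v^2_{\text{end}}\Big)^{1/2}\\&\le\sqrt5\,(m+1)\,\theta^m\log^2n\,\|u\|\,\|v\|.\qquad∎\end{aligned}$$

To use the signs we compare the graph with a tree, as in the theory of recursive tree processes [1]. Let $o$ be the root of an infinite $d$-ary tree, with children $o_1,\ldots,o_d$. Give each node an independent uniform label in $\{1,\ldots,n\}$ and an independent copy of the data 2.2(ii)–(iv). The children of a node play the role of its columns. If $Y_1,\ldots,Y_d$ are square integrable and depend only on the label of $o$ and on the subtrees below $o$, then

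$$\mathbb E\Big|\sum_i\epsilon_{oi}a_{oi}Y_i\Big|^2=\sum_i\mathbb Ea_{oi}^2\;\mathbb E|Y_i|^2. \tag{2.3}$$

This also holds conditionally on the label of $o$.

Call $\psi(j)$ *local* if it is bounded by $n^{o(1)}$ and is computed by a deterministic rule from the labels and data met along walks of length $O(h)$ from $j$. The same rule defines $\psi(o)$ on the tree.

**2.6 Lemma** If $\psi$ is local, then $|n^{-1}\sum_j\psi(j)-\mathbb E\psi(o)|\le n^{-1/3}$ outside an event of probability $n^{-1/3+o(1)}$.

**Proof** Explore the graph to depth $O(h)$ from two independent uniform vertices. The explorations coincide with two independent trees unless a label repeats, which has probability $n^{-1+o(1)}$. The difference in the statement therefore has second moment at most $n^{-1+o(1)}$. Apply Markov's inequality. ∎

We now construct an approximate solution. Let $Q$ round each component down to a multiple of $e^{-r}$, and define

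$$v^0:=0,\qquad v^{s+1}:=Q\big((Bv^s+b)_+-g\big),\qquad \hat x:=g+v^r,\qquad \hat u:=Bv^r+b .$$

For $s\le r$ all these components are bounded by $e^{O(r)}$. By (2.3), $\Phi$ is a $\sigma$-contraction on square-integrable functions of the rooted tree. It has a fixed point $x^*$, and both $\hat x$ and $\Phi(\hat x)$ are within $e^{-cr}$ of $x^*$ in the $L^2$ norm of the tree. By Lemma 2.6, with high probability

$$\|\Phi(\hat x)-\hat x\|\le e^{-cr}\sqrt n. \tag{2.4}$$

Divide $\{1,\ldots,n\}$ into $\lceil e^r\rceil$ consecutive *blocks* of nearly equal size. Let $D$ be the diagonal matrix with $D_{jj}=1$ if $\hat u_j>0$ and $D_{jj}=0$ otherwise. The *type* of $j$ is the list

$$(v_j^1,\ldots,v^r_j,\ D_{jj},\ \text{block of }j).$$

There are $e^{O(r^2)}=n^{o(1)}$ possible types. A type $\tau$ is *common* if its probability $p_\tau$ on the tree is at least $n^{-1/4}$, and *rare* otherwise.

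Let $S_0$ consist of the rows $j$ that have $|\hat u_j|\le2\gamma$, or an arc to a vertex of rare type, or an arc into their own block. On the tree, $b_o$ is independent of $(Bv^r)(o)$ and has bounded density. By Lemma 2.6, $|S_0|\le C\gamma n$ with high probability.

In $DB$, replace the columns of rare type by zero. Write the result as $N_0+N_1$, where $N_0$ holds the arcs into strictly earlier blocks. Define $W_0,\ldots,W_R$ by

$$(N_0+zN_1)^R=\sum_{s=0}^Rz^sW_s .$$

The difficulty in estimating these matrices is that $D$ depends on the signs. We condition on the types, in the spirit of [7, 8], and decouple with random selectors as in [9]. Only the middle step of a walk is decoupled, so a logarithmic loss is paid only $O(\log R)$ times.

**2.7 Lemma** With high probability, $\sum_{s=0}^R\|W_s\|\le e^{o(R)}\theta^R$.

**Proof** Fix a complex $z$ with $|z|=1$ and put $N=N_0+zN_1$. Let

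$$F(m):=\max_P\mathbb E\|(PN)^m\|,$$

where $P$ ranges over deterministic coordinate projections. Let $m=2m'+1\le R$. Take deterministic coordinate projections $P_0,P_1$ with disjoint supports, and put

$$X:=(P_0N)^{m'},\qquad G:=XP_1N .$$

Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each type class.

*Step 1. Outside probability $n^{-1/3+o(1)}$, we have $\|G\Pi\|\le2\theta^{m'+1}$.*

The columns of $G$ of rare type vanish. It is thus enough to consider $f=\sum_\tau f_\tau1_\tau$, summed over common types, where $1_\tau$ is the indicator of a class. On the tree, repeated use of (2.3) gives

$$\mathbb E|(Gf)(o)|^2\le\sigma^{2m'+2}\sum_\tau p_\tau|f_\tau|^2 .$$

At each use we first discard the $0$–$1$ factors at the root. Apply Lemma 2.6 to the $n^{o(1)}$ local functions $1_\tau$ and $(G1_\tau)\overline{(G1_{\tau'})}$. Since $p_\tau\ge n^{-1/4}$, we obtain, for all such $f$ at once,

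$$\frac{\|Gf\|^2}{n}\le\big(\sigma^{2m'+2}+n^{-1/12+o(1)}\big)\sum_\tau p_\tau|f_\tau|^2,\qquad\frac{\|f\|^2}n\ge\frac12\sum_\tau p_\tau|f_\tau|^2 .$$

The claim follows because $\theta^R=n^{-o(1)}$.

*Step 2. We have*

$$\mathbb E\|GX\|\le C\theta^{m'}F(m')\log^2n+n^{-1/7}. \tag{2.5}$$

Condition on the data 2.2(ii)–(iv), on the type of every vertex, and on the type of the head of every arc. Moving heads within their type classes changes no $v^s$, by induction on $s$, and does not change $\hat u$. It therefore changes no type. Hence the heads are conditionally independent, and each is uniform on its class.

Condition also on the heads of the arcs leaving rows outside the support of $P_1$. This fixes $X$. For an arc $\alpha=(j,l)$ leaving that support, let $N_\alpha$ be its contribution to $N_{jl}$. The conditioning fixes $N_\alpha$, and $|N_\alpha|\le1$. Thus

$$GX=\sum_\alpha Z_\alpha,\qquad Z_\alpha:=N_\alpha X_{\cdot j}X_l,$$

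is a sum of conditionally independent matrices, with conditional mean $G\Pi X$. In the semidefinite order,

$$\sum_\alpha Z_\alpha Z_\alpha^*\preceq d\max_l\|X_l\|^2\,XX^*,\qquad \sum_\alpha Z_\alpha^*Z_\alpha\preceq\Delta\max_j\|X_{\cdot j}\|^2\,X^*X .$$

By Lemma 2.4(iii) and (iv), every row and column of $X$ has squared norm at most $2\theta^{2m'}\log^2n$. Apply Theorem 2.3 conditionally, bound the mean by Step 1, and take expectations. This gives the first term of (2.5).

The exceptional events of Lemma 2.4 and Step 1 have probability $n^{-1/3+o(1)}$. Both $\|G\Pi X\|$ and the square root in Theorem 2.3 are always at most $(d\Delta)^R$. By Cauchy–Schwarz, these events contribute at most $n^{-1/7}$.

*Step 3. The recursion.*

Given $P$, assign each index in its support independently to $P_1$ with probability $1/m$, and otherwise to $P_0$. Expand $(PN)^m$ and $GX$ as sums over walks. A walk of $(PN)^m$ with distinct vertices survives in $GX$ with probability

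$$c_m=m^{-1}(1-1/m)^{m-1}\ge1/(em).$$

Any other walk survives with probability at most $1/m$. Hence $(PN)^m$ differs from $c_m^{-1}$ times the average of $GX$ by a matrix bounded entrywise by $2I_{S_c}A^m$. Lemma 2.5 and (2.5), with exceptional events treated as before, give

$$F(m)\le Cm\,\theta^{m'}F(m')\log^2n+2\theta^m\log^3n+n^{-1/8}.$$

Consequently

$$1+\theta^{-m}F(m)\le\big(1+\theta^{-m'}F(m')\big)\log^4n .$$

Starting from $F(0)=1$, we reach $m=R$ in $\log_2(R+1)$ steps. Thus $F(R)\le\theta^R\exp(O(L\log L))$.

Finally, let $z$ range over the $(R+1)$th roots of unity. Fourier inversion gives $\sum_s\|W_s\|\le\sum_z\|(N_0+zN_1)^R\|$. Since $L\log L=o(R)$, Markov's inequality completes the proof. ∎

**2.8 Lemma** With high probability, (1.1) has exactly one solution $\bar x$ in the ball $\mathcal B:=\{x:\|x-\hat x\|\le\gamma^2\sqrt n\}$, and $\|\bar x-\hat x\|\le e^{-cr}\sqrt n$.

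**Proof** The map $\Phi$ is $\|A\|$-Lipschitz. By (2.4),

$$\|\Phi^s(x)-\hat x\|\le\Lambda\big(\|x-\hat x\|+e^{-cr}\sqrt n\big)\qquad(s\le R). \tag{2.6}$$

Let $x,y\in\mathcal B$. Form $S$ by adding to $S_0$ every row where $|B(\Phi^s(x)-\hat x)|$ or $|B(\Phi^s(y)-\hat x)|$ exceeds $\gamma$ for some $s\le R$. By (2.6) at most $\Lambda\gamma^2n$ rows are added, so $S^{(R)}$ is small.

On a row $j\notin S$, the arguments of the plus function have the sign of $\hat u_j$. On that row, each application of $\Phi$ therefore multiplies the difference by $N_0+N_1$. On the other rows we use $|\Phi(x)-\Phi(y)|\le A|x-y|$. By Lemmas 2.5 and 2.7,

$$\|\Phi^R(x)-\Phi^R(y)\|\le\big(\|(N_0+N_1)^R\|+\|I_{S^{(R)}}A^R\|\big)\|x-y\|\le\tfrac12\|x-y\| .$$

Together with (2.6) at $x=\hat x$, this shows that $\Phi^R$ maps $\mathcal B$ into itself. It has a unique fixed point $\bar x$ there, and $\|\bar x-\hat x\|\le\Lambda e^{-cr}\sqrt n$. The point $\Phi(\bar x)$ is also fixed by $\Phi^R$, and it lies in $\mathcal B$ by (2.6). Hence $\Phi(\bar x)=\bar x$. The factor $\Lambda$ is absorbed by decreasing $c$. ∎

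We turn to the schedule. A *window* consists of $T$ consecutive sweeps, beginning at the start or at a synchronization. Within a window we number the sweeps $1,\ldots,T$ and write $x^0$ for the initial contents of the memory. Put

$$w^t:=x^t-\bar x,\qquad \xi_j:=\max_{1\le t\le T}\lambda^{-t}|w_j^t| .$$

Call row $j$ *sequential* if each task $(t,j)$ of the window reads $x_l^t$ for every needed $l<j$, and $x_l^{t-1}$ for every needed $l\ge j$.

**2.9 Lemma** With high probability, the following hold for every schedule, window and initial vector.

(i) All but $n^{1-\delta/3}$ rows are sequential.

(ii) With $\Gamma:=C\sum_{s=0}^R(\kappa A)^s$, every small set $S$ satisfies

$$\|I_S\xi\|\le\tfrac14\|\xi\|+\big\|I_S\Gamma|w^0|\big\| .$$

**Proof** (i) Let $\nu=\lceil n^{1-\delta/2}\rceil$. Call a task *slow* if at least $\nu$ other tasks start while it is in progress. Each start occurs during fewer than $p$ other tasks. A window therefore has at most $pTn/\nu\le T\nu$ slow tasks.

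By Markov's inequality, with high probability at most $\nu\log n$ rows have an arc whose head lies within cyclic distance $\nu$ of the row. Discard these rows, the rows that have a slow task, and the rows with an arc to one of the latter. At most $n^{1-\delta/3}$ rows are discarded.

Let $j$ be a remaining row, and let $l$ be $j$ or one of its columns. A task of row $j$ and a different task of row $l$ are at least $\nu$ apart in the starting order. So are two tasks of row $l$. None of these tasks is slow, so the earlier one finishes before the later one starts. Hence $j$ is sequential.

(ii) Because of the synchronizations, task $(t,j)$ reads only values $x_l^s$ with $s\ge t-2k$. The point $\bar x$ is fixed by (2.1), and the plus function is nonexpansive. Therefore

$$\xi\le\lambda^{-2k}\big(|1-\omega|I+\omega A\big)\big(\xi+|w^0|\big).$$

This gives $\xi\le\kappa A\xi+C(I+A)|w^0|$, and by iteration $\xi\le\kappa^RA^R\xi+\Gamma|w^0|$. Now apply Lemma 2.5 and note that $(\kappa\theta)^R\log^3n\to0$. ∎

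**2.10 Lemma** With high probability, for every schedule and window, $\|w^0\|\le\gamma^3\sqrt n$ implies $\|\xi\|\le\Lambda\|w^0\|$.

**Proof** Assume first that $\|\xi\|\le\gamma^2\sqrt n$. Let $\bar u:=B(\bar x-g)+b$, so that $\bar x=\bar u_+$. The argument of the plus function in (2.1) is $\bar u_j+\zeta$ if $\bar u_j>0$, and $\omega\bar u_j+\zeta$ otherwise, where

$$\zeta=\big(((1-\omega)I+\omega B)(y-\bar x)\big)_j,\qquad|\zeta|\le\big((|1-\omega|I+\omega A)(\xi+|w^0|)\big)_j .$$

Form $S$ by adding three sets of rows to $S_0$: the nonsequential rows, the rows where this bound on $|\zeta|$ exceeds $\gamma\min\{1,\omega\}$, and the rows where $|\bar u_j-\hat u_j|>\gamma$. Then $|S|\le C\gamma n$, so $S^{(R)}$ is small. For $j\notin S$, the number $\bar u_j$ has the sign of $\hat u_j$ and $|\bar u_j|>\gamma$. Hence

$$w_j^t=\big((1-\omega)Dw^{t-1}+\omega N_0w^t+\omega N_1w^{t-1}\big)_j\qquad(j\notin S). \tag{2.7}$$

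Consider sequences $y=(y^1,\ldots,y^T)$ with the norm $\|y\|_\lambda:=\max_t\lambda^{-t}\|y^t\|$. Let $z$ now denote the delay $y\mapsto(0,y^1,\ldots,y^{T-1})$. Define

$$H:=\omega\sum_{s\ge0}(1-\omega)^sz^s,\qquad K:=H(N_0+zN_1),$$

$$f^t:=(1-\omega)^tDw^0+\omega(1-\omega)^{t-1}N_1w^0 .$$

We have $\|z\|_\lambda\le1/\lambda$ and $\|H\|_\lambda\le\lambda\kappa$. Also $\|f\|_\lambda\le\Lambda\|w^0\|$, and $w=(w^1,\ldots,w^T)$ satisfies $\|w\|_\lambda\le\|\xi\|$.

Solving (2.7) in $t$ shows that $w=Kw+f$ on the rows outside $S$. Substituting $R$ times gives, on the rows outside $S^{(R)}$,

$$w=H^R\sum_{s=0}^Rz^sW_s\,w+\sum_{s<R}K^sf .$$

Bound the maximum over $t$ in $\xi_j^2$ by the sum over $t$, and use Lemma 2.7. This yields

$$\|(I-I_{S^{(R)}})\xi\|\le\sqrt T\,\kappa^R\sum_s\|W_s\|\,\|\xi\|+\Lambda\|w^0\|\le\tfrac14\|\xi\|+\Lambda\|w^0\| .$$

Add Lemma 2.9(ii) for $S^{(R)}$. Since $\|\Gamma\|\le\Lambda$, we obtain $\|\xi\|\le\Lambda\|w^0\|$.

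To remove the initial assumption, keep the schedule fixed and replace $w^0$ by $sw^0$, with $0\le s\le1$. Then $\|\xi\|$ is continuous in $s$ and vanishes at $s=0$. It can never equal $\gamma^2\sqrt n$, because $\Lambda\gamma^3<\gamma^2$. ∎

It remains to show that the first window brings the error within reach of Lemma 2.10. This gives our principal result.

**2.11 DASORk Convergence Theorem for Random Sparse Problems** Let $M$, $q$ and $x^0$ be generated as in 2.2, let $k$ and $\delta$ be fixed, and let (2.2) hold. There are constants $C_0$ and $\lambda<1$, depending only on $\sigma,\beta,\omega,k$, such that with high probability (1.1) has a solution $\bar x$ with the following properties.

(i) For every schedule of Algorithm 2.1 and every $t\ge1$,

$$\|x^t-\bar x\|\le C_0\lambda^{t/2}\|x^0-\bar x\| .$$

(ii) The same bound, with $n^{o(1)}$ in place of $C_0$, holds for every schedule and every nonnegative starting point within distance $\gamma^3\sqrt n=n^{1/2-o(1)}$ of $\bar x$.

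(iii) If $g=b_+$, then $\bar x$ is the planted solution.

**Proof** Take $\bar x$ from Lemma 2.8. If $g=b_+$, then every $v^s$ is zero, and $\hat x=b_+$ is a solution. This proves (iii).

At the end of a window, the memory holds values written in its last $k$ sweeps. Its error therefore has norm at most $\lambda^{T-k}\|\xi\|$. Under the hypothesis of Lemma 2.10, this is at most $\Lambda\lambda^{T-k}\|w^0\|\le\lambda^{T/2}\|w^0\|$. Induction over the windows proves (ii).

For (i), let $y^t$ be the sequential SOR iterates from $x^0$. Call an arc $(j,l)$ *upper* if $l\ge j$. The same recursion defines $y^t$ on the tree. Let $s_t$ be the largest conditional $L^2$ norm of $(y^t-x^*)(o)$, given the label of $o$. By (2.3),

$$s_t\le|1-\omega|s_{t-1}+\omega\sigma\max\{s_t,s_{t-1}\}.$$

Each $s_t$ is finite, since strictly decreasing chains of labels have length at most $n$. It follows that

$$s_t\le(|1-\omega|+\omega\sigma)^ts_0\le\lambda^{2t}s_0 .$$

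The number $s_0$ does not depend on $n$. If $s_0=0$, then almost surely $\Phi(x^0)=x^0$ in Model 2.2, and $x^0\in\mathcal B$ by Lemma 2.6. In that case $x^0=\bar x$ and there is nothing to prove. Assume that $s_0>0$. Lemmas 2.6 and 2.8 give $\|w^0\|=(s_0+o(1))\sqrt n$.

Call $j$ *shallow* if every walk of length $h$ from $j$ has more than $T$ upper arcs. For such $j$, the values $y^1_j,\ldots,y^T_j$ are determined within $h$ steps of $j$ and are bounded by $e^{O(h)}$. Along a walk with at most $T$ upper arcs, the labels form at most $T+1$ strictly decreasing runs. So the root of the tree fails to be shallow with probability at most

$$d^h\sum_{h_0+\cdots+h_T=h}\frac1{h_0!\cdots h_T!}=\frac{(d(T+1))^h}{h!}\le e^{-h}. \tag{2.8}$$

Now use Lemma 2.6 and the relation $\sqrt T\lambda^{-T}e^{-cr}\to0$. With high probability, at most $2ne^{-h}$ rows are not shallow, and

$$\frac1n\sum_{j\text{ shallow}}\ \sum_{t=1}^T\lambda^{-2t}(y_j^t-\hat x_j)^2\le\frac{s_0^2}{1-\lambda^2}+o(1). \tag{2.9}$$

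None of the events used so far depends on the schedule. Take any schedule and consider its first window. Let $S$ consist of the rows that are not shallow and the rows from which a nonsequential row can be reached in at most $h$ steps. By Lemma 2.9(i), $|S|\le3ne^{-h}$.

Outside $S$ we have $x^t_j=y_j^t$ for $t\le T$. Thus (2.9) and Lemma 2.8 give

$$\|(I-I_S)\xi\|\le\big(s_0(1-\lambda^2)^{-1/2}+o(1)\big)\sqrt n .$$

The row sums of $\Gamma$ and the components of $x^0-\hat x$ are at most $e^{O(r)}$ in modulus. Since $r=o(h)$,

$$\big\|I_S\Gamma|w^0|\big\|\le e^{O(r)}\sqrt{|S|}+\Lambda\|\hat x-\bar x\|=o(\sqrt n).$$

Lemma 2.9(ii) now yields $\|\xi\|\le C_0\|w^0\|$ with $C_0:=2(1-\lambda^2)^{-1/2}$. This proves (i) for $t\le T$.

At the end of the first window the error is at most $C_0\lambda^{T-k}\|w^0\|\le\gamma^3\sqrt n$, so (ii) applies from then on. For $t>T$ it gives

$$\|x^t-\bar x\|\le\Lambda\lambda^{(t-T)/2}\,C_0\lambda^{T-k}\|w^0\|\le C_0\lambda^{t/2}\|w^0\|.\qquad∎$$

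To compare this with (1.2), let all magnitudes equal $a$. Condition (1.2) requires $a<1/d$, while Theorem 2.11 requires only $a<1/\sqrt d$. The radius $\rho(|B|)=ad$ may thus be nearly $\sqrt d$.

## 3. Sharpness and the Test Problems

When $\beta\le\sigma$, the first two conditions in (2.2) say that $|1-\omega|+\omega\sigma<1$. Under the opposite strict inequality, the conclusion of Theorem 2.11 fails even on one processor.

**3.1 Proposition** Let $0<\omega<2$ and $|1-\omega|+\omega\sigma>1$. In Model 2.2 let $b_j\ge1$, $g=b$ and $x_j^0=b_j+\mu$. For every $C_0$ there are $t$ and $\mu>0$ such that, with high probability, sequential SOR gives $\|x^t-b\|>C_0\|x^0-b\|$.

**Proof** Use a tree with labels uniform on $[0,1]$. Let $\chi_i=1$ if the arc from $o$ to $o_i$ is upper, and $\chi_i=0$ otherwise. Without the projection, the error divided by $\mu$ satisfies

$$w^0=1,\qquad w^t(o)=(1-\omega)w^{t-1}(o)+\omega\sum_i\epsilon_{oi}a_{oi}\,w^{t-\chi_i}(o_i).$$

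The count in (2.8) shows that this recursion terminates almost surely. Given the labels, $w^t(o)$ has mean $(1-\omega)^t$.

Suppose that $\sup_t\mathbb E\,w^t(o)^2<\infty$. Take a real $z$ with $|z|<1$ and $(1-\omega)z\ge0$. Then $f:=\sum_{t\ge1}z^tw^t$ has a finite second moment $V$, and its mean given the labels is nonnegative. Moreover,

$$\big(1-(1-\omega)z\big)f(o)=(1-\omega)z+\omega\sum_i\epsilon_{oi}a_{oi}\,z^{\chi_i}\big(f(o_i)+\chi_i\big).$$

Taking second moments gives

$$\big(1-|1-\omega||z|\big)^2V\ge\omega^2\sigma^2z^2\big(V+\tfrac12\big),$$

which is impossible for $|z|$ near one.

Hence there are $t$ and $m$ with $\mathbb E[w^t(o)^2;\mathcal E]>C_0^2$, where $\mathcal E$ is the event that every walk of length $m$ from $o$ has more than $t$ upper arcs. On $\mathcal E$, every error involved is at most $\mu$ times a constant depending on $t$ and $m$. For small $\mu$ the projection is therefore inactive. Discretizing the labels changes their order within depth $m$ with probability $O(1/n)$, and Lemma 2.6 completes the proof. ∎

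Some limit on the number of processors is also needed. We adapt the classical divergence construction of [11] (see also [6, Chapter 6]) so that it survives the synchronizations.

**3.2 Proposition** Let $B$ be any matrix with zero diagonal, and let $\bar x>0$ solve (1.1). Let $0<\omega\le1$, $p\ge4n$ and $m=\lfloor(k-1)/2\rfloor$. Suppose that

$$\omega\big(1-\omega+\omega\rho(|B|)\big)^m>2 .$$

Then there is a neighborhood of $\bar x$ that the iterates leave, under suitable schedules, from starting points arbitrarily close to $\bar x$.

**Proof** Near $\bar x$ the projection is inactive, and a task applies one row of $J:=(1-\omega)I+\omega B$ to the errors it reads. Let $w$ be the error at a synchronization. Let the first sweep compute $Jw$ and postpone its writes. If $k$ is even, let the second sweep do the same.

Run the remaining sweeps in $m$ pairs, starting each pair before the pending writes of its predecessor. Each task can then read either of two values of each component: those of $w$ and $Jw$ for the first pair, and those of the preceding pair afterwards. In each row, let one task maximize its result and the other minimize it. After $m$ pairs, the two results differ by the vector $u:=|J|^m|Jw-w|$.

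Order the two final writes of each row independently at random, and call the resulting error $w'$. Since $B_{jj}=0$, we have $\mathbb E|(Jw'-w')_j|\ge\omega u_j/2$. Let $v\ge0$ be a left Perron vector of $|B|$. Some order of the writes then gives

$$v^T|Jw'-w'|\ge\tfrac\omega2\big(1-\omega+\omega\rho(|B|)\big)^m\,v^T|Jw-w| .$$

No row of $J-I$ vanishes, so there are arbitrarily small $w$ for which the right side is positive. Repeating the construction gives geometric growth until the iterates leave the neighborhood. ∎

We finally consider the non-dominant test problems of [14]. Their order is $100{,}000$ and their density is $0.01\%$, which we read as $d=10$ off-diagonal entries per row. These entries are uniform on $[-0.1,0.1]$, the diagonal is $M_{jj}=0.4\sum_{l\ne j}|M_{jl}|$, and $\omega=0.9$. After scaling, the magnitudes in a row are

$$a_i=2.5\,U_i/\Sigma,\qquad\Sigma:=U_1+\cdots+U_{10},$$

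with the $U_i$ independent and uniform on $[0,1]$. Hence $\rho(|B|)=2.5$.

To bound $\sigma$, put $V:=\sum_iU_i(1-U_i)$, so that $\sum_iU_i^2=\Sigma-V$. The symmetry $U_i\mapsto1-U_i$ gives $\mathbb E[\Sigma\mid V]=5$. By Jensen's inequality, $\mathbb E[V/\Sigma^2]\ge\mathbb EV/25=1/15$. Since $\tanh(s/2)\le s/2$, we also have

$$\mathbb E\frac1\Sigma=\int_0^\infty\Big(\frac{1-e^{-s}}s\Big)^{10}ds\le\int_0^\infty\Big(1+\frac s2\Big)^{-10}ds=\frac29 .$$

Therefore

$$\sigma^2\le\frac{25}4\Big(\frac29-\frac1{15}\Big)=\frac{35}{36}<1 .$$

We make two modifications to the family. First, we omit the single dense row, which was included in [14] to unbalance the processors. Arbitrarily slow rows are already allowed by Algorithm 2.1.

Second, we redraw any row in which some $a_i$ exceeds $0.99$. The event $a_1>0.99$ implies $U_2+\cdots+U_{10}<1.526\,U_1$. A row is therefore redrawn with probability at most

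$$10\,\mathbb E(1.526\,U_1)^9/9!<1.3\times10^{-4}.$$

After this conditioning, $\sigma^2<0.973$ and $\beta=0.99$. Thus (2.2) holds for every $\omega\in(0,1]$ and $p\le n^{1-\delta}$. The law of $q$ and the starting point are not specified in [14], and we take them as in 2.2.

We draw the following conclusions.

(a) For the modified test family with $\omega=0.9$ and any fixed $k$, with high probability no timing of up to $n^{1-\delta}$ processors prevents convergence. The error is reduced by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps, uniformly in $n$.

(b) For the same matrices with a positive planted solution, $4n$ processors can make that solution unstable whenever $k\ge3$, since $0.9\times2.35>2$. The exponent of $n$ in our bound on the number of processors therefore cannot be raised above one.

(c) The theorem is asymptotic in $n$ for fixed $d$, and it gives no numerical failure probability at $n=100{,}000$. It does not assert global uniqueness of the solution, or convergence from every distant starting point. When $\beta>\sigma$, we have not shown that the relaxation interval is best possible.
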